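# Minimax Loading-Space Estimation for High-Dimensional Time Series with Heteroskedastic White Noise

Claude

*Autonomous unpublished manuscript*

*Abstract:* Zhao and Chen (2026) estimate the loading space of a $p$-dimensional time series from its contemporaneous and lagged covariances. They assume $\psi$-mixing, four bounded moments, and white noise whose covariance is supported on a known $b$-sparse set. For contemporaneous and lagged factor strengths $p^{1-\delta_0}$ and $p^{1-\delta}$, their rate is $n^{-1/2}\min\{p^{\delta},p^{1+\delta_0-\delta}\}$, provided that $n\gtrsim p^{2\delta}$. Under weaker assumptions and with no growth restriction, we obtain the rate $n^{-1/2}\min\{p^{\delta_0},\,p^{\delta}(p^{-\delta_0}+b/p)^{1/2}\}$. This is smaller by a power of $p$ whenever $0<\delta<1$. The estimator is computed by convex optimization and does not use $\delta_0$ or $\delta$. For two or more factors, a matching lower bound gives the minimax rate and the consistency threshold, without logarithmic gaps. For one factor, the rate is optimal in large samples but can be improved in small ones.

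## 1. Introduction

Factor models describe a large panel of time series through a few latent processes. In the formulation of Lam, Yao and Bathia (2011) and Lam and Yao (2012), one observes
$$y_t=Ax_t+\epsilon_t,\qquad t=1,\dots,n, \tag{1.1}$$
where $A$ is $p\times r$, $x_t$ is the factor process, and $\epsilon_t$ is white noise. The target is the column space $\mathcal M(A)$. Write $\Sigma_y(k)=\operatorname{Cov}(y_{t+k},y_t)$, and define $\Sigma_x(k)$ similarly. If the lagged factor covariances have order $p^{1-\delta}$, the estimator in those papers converges at rate $p^\delta n^{-1/2}$.

Zhao and Chen (2026) also use lag zero, where the factor covariance has order $p^{1-\delta_0}$ with $\delta_0\le\delta$. They remove the noise covariance with the HeteroPCA algorithm of Zhang, Cai and Wu (2022). Their main result, Theorem 2, gives the rate
$$n^{-1/2}\min\{p^{\delta},\,p^{1+\delta_0-\delta}\} \tag{1.2}$$
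when $p^\delta n^{-1/2}=O(1)$. They leave optimality open.

Faster rates are known under stronger assumptions on the noise. Zhang, Cai and Wu (2022) and Zhou and Chen (2025) obtain optimal or nearly optimal rates for independent sub-Gaussian samples. For conditionally Gaussian noise with bounded covariance, the bound of Chen, Yang and Zhang (2022) specializes to $p^{\delta-\delta_0/2}n^{-1/2}$; see also Han et al. (2024). Qiao et al. (2025) obtain $p^{\delta/2}n^{-1/2}$ when $\delta=\delta_0$, $n=O(p)$, and the noise is a bounded linear transformation of independent variables. Lyu and Yuan (2025) combine lag zero with positive lags when the noise is sub-Gaussian and independent of the factors.

These results do not cover the model of Zhao and Chen. There the noise is only uncorrelated with the current and past factors, so the two may share episodes of high volatility. We show that the rate for this model is
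$$\rho^*=1\wedge n^{-1/2}\min\Big\{p^{\delta_0},\ p^{\delta}\big(p^{-\delta_0}+b/p\big)^{1/2}\Big\}, \tag{1.3}$$
where $b$ bounds the number of nonzero entries in each row of the noise covariance.

There are three contributions. First, one adaptive estimator attains $\rho^*$ for every fixed $r$ and every relation between $n$, $p$ and $b$. Second, $\rho^*$ is the minimax rate for every $r\ge2$. This determines when positive lags improve on the lag-zero rate $p^{\delta_0}n^{-1/2}$: for diagonal noise covariance, they do so exactly when $\delta<3\delta_0/2$. Third, for $r=1$ we prove optimality in an explicit range and show that it fails in another. An intermediate range for $r=1$ remains open.

Several tools come from earlier work. Our lag-zero step is a version of minimum trace factor analysis (Saunderson et al., 2012; Li and Shkolnik, 2024) with a square-root loss (Belloni, Chernozhukov and Wang, 2011). Its analysis uses a masking inequality like those of Zhang, Cai and Wu (2022). Reweighting observations, and finding good weights by minimax duality, are ideas from robust mean estimation (Diakonikolas, Kane and Pensia, 2020). To avoid logarithmic losses we adapt the Gaussian smoothing argument of Catoni and Giulini (2017), extending it from independent data and rank-one directions to mixing data and the nuclear-norm ball.

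Section 2 defines the estimator, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Material.

## 2. Methodology

### 2.1 Notation and Preliminaries

For a matrix $X$, let $\sigma_j(X)$ be its $j$th largest singular value. The spectral, Frobenius and nuclear norms are $\|X\|$, $\|X\|_F$ and $\|X\|_*$. The Ky Fan norm is $\|X\|_{(m)}=\sum_{j\le m}\sigma_j(X)$, and $\langle X,Z\rangle=\operatorname{tr}(X^\top Z)$. Put $P=AA^\top$ and $P^\perp=I-P$, and let $e_i$ be the $i$th coordinate vector.

A set $\mathcal G\subseteq[p]\times[p]$ is $b$-sparse if it has at most $b$ elements in each row and each column. The matrix $G(X)$ keeps the entries of $X$ in $\mathcal G$ and is zero elsewhere, and $\Gamma(X)=X-G(X)$.

The coefficient $\psi(h)$ is the supremum of $|\Pr(E\cap F)/\{\Pr(E)\Pr(F)\}-1|$ over non-null events $E\in\sigma(y_t:t\le0)$ and $F\in\sigma(y_t:t\ge h)$.

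### 2.2 Models and Estimation Approach

Throughout, $K$ is a fixed constant.

**Condition 1.** In (1.1), $A^\top A=I_r$ and $x_t$ is weakly stationary with nonsingular covariance. The process $\epsilon_t$ is white noise with covariance $\Sigma_\epsilon$, and $\operatorname{Cov}(x_t,\epsilon_{t+k})=0$ for $k\ge0$.

**Condition 2.** The process $y_t$ is strictly stationary, $\sum_{h\ge1}\psi(h)\le K$, and $\max_iE|y_{ti}-Ey_{ti}|^4\le K$.

**Condition 3.** The support of $\Sigma_\epsilon$ lies in a known symmetric $b$-sparse set $\mathcal G$, where $b\ge1$, and $b(b\wedge r)\max_i\|e_i^\top A\|^2\le1/16$.

By Condition 1, $\Sigma_y(0)=A\Sigma_x(0)A^\top+\Sigma_\epsilon$, and the columns of $\Sigma_y(1)$ lie in $\mathcal M(A)$. We estimate a low-rank signal from each matrix and put the two estimates on a common noise scale.

Let $N=\lfloor n/6\rfloor-1$, and take six consecutive blocks of length $N+1$. Differencing pairs of blocks removes the mean. For $i=1,2,3$ and $t=1,\dots,N+1$, put
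$$u^{(i)}_t=(2p)^{-1/2}\big\{y_{(2i-2)(N+1)+t}-y_{(2i-1)(N+1)+t}\big\}.$$
For weights $\omega\in[0,1]^N$, define
$$\widehat\Sigma_i=\frac1N\sum_{t=1}^Nu^{(i)}_tu^{(i)\top}_t,\qquad \widehat S_i(\omega)=\frac1N\sum_{t=1}^N\omega_tu^{(i)}_{t+1}u^{(i)\top}_t .$$
We write $\widehat S_i$ when all weights equal one.

**Algorithm 1 (Balanced joint estimation).** The inputs are the data, the set $\mathcal G$, and an integer $R$ with $r\le R<p$.

1. Compute
$$\widehat L\in\arg\min_{X\in\mathbb R^{p\times p}}\big\{\|X\|_*+3\sqrt R\,\|\Gamma(X-\widehat\Sigma_1)\|_F\big\}.$$
2. Let $\bar j=\lceil\log_2N\rceil\wedge\lceil1/\|\widehat\Sigma_1\|\rceil$. For $j=0,\dots,\bar j$, compute
$$\widehat\omega_j\in\arg\min_{\omega\in[0,1]^N}\Big\{\|\widehat S_1(\omega)\|_{(R+1)}+2^{-3j/2}N^{-1/2}\sum_t(1-\omega_t)\Big\}.$$
Let $U_j$ and $W_j$ contain the $R$ leading left and right singular vectors of $\widehat S_1(\widehat\omega_j)$.
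3. Choose $\hat j$ to maximize $\|U_j^\top\widehat S_2W_j\|_*$, and set $W=W_{\hat j}$.
4. Set $\hat s=\hat v^\top\widehat\Sigma_2\hat v$, where $\hat v$ is a leading unit eigenvector of $\widehat\Sigma_1$.
5. Output $H=[\,\hat s^{1/2}\widehat L,\ \widehat S_3W\,]$.

**Definition 2.1.** The estimator $\widehat A$ consists of the $r$ leading left singular vectors of $H$.

Step 1 recovers the contemporaneous signal. Steps 2 and 3 find a few directions that carry the lagged signal, and Step 4 balances the two blocks of $H$. The algorithm solves $O(\log n)$ convex programs, each expressible as a semidefinite program of polynomial size. It does not use $\delta_0$, $\delta$ or $K$.

### 2.3 Extension to an Unknown Number of Factors

The matrix $H$ requires only the upper bound $R$. Given a threshold $t_n\to0$, such as $1/\log n$, we estimate $r$ by
$$\hat r=\#\{j:\sigma_j(H)\ge t_n\sigma_1(H)\}.$$

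## 3. Theory

In the upper bounds, $r$, $R$ and $K$ are fixed and $n\to\infty$. The dimension, the set $\mathcal G$ and the law of the data may depend on $n$ arbitrarily. The $O_p$ statements are therefore uniform over the laws satisfying the stated conditions. Our first result places no restriction on the relative strengths of the factors.

**Theorem 1.** *Under Conditions 1–3, let $\kappa_0=\sigma_r\{\Sigma_x(0)\}$ and $\kappa_1=\sigma_r\{\Sigma_y(1)\}$. With the convention $1/0=\infty$,*
$$\|\widehat A\widehat A^\top-AA^\top\|=O_p\left(n^{-1/2}\min\left\{\frac p{\kappa_0},\ \frac{\{p\|\Sigma_y(0)\|\}^{1/2}}{\kappa_1}\right\}\right).$$
*The same bound holds for $\min_O\|\widehat AO-A\|$, where $O$ ranges over orthogonal matrices.*

For a fixed model this gives the usual rate $n^{-1/2}$. To compare with (1.2), we introduce the strength indices.

**Condition 4.** For some $0\le\delta_0\le\delta\le1$, the eigenvalues of $p^{\delta_0-1}\Sigma_x(0)$ and the $r$ largest singular values of $p^{\delta-1}\Sigma_y(1)$ lie in $[K^{-1},K]$.

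**Theorem 2.** *Under Conditions 1–4, with $\rho^*$ defined in (1.3),*
$$\|\widehat A\widehat A^\top-AA^\top\|=O_p(\rho^*),\qquad \min_O\|\widehat AO-A\|=O_p(\rho^*).$$
*If also $\rho^*/t_n\to0$, then $\Pr(\hat r=r)\to1$.*

Conditions 1–4 follow, for large $p$, from the hypotheses of Theorem 2 of Zhao and Chen (2026). Their Conditions 2–4, 7 and 9 give our Conditions 1 and 2. Their Condition 6 gives our Condition 3 once its small constant is at most $1/16$, since their mask constant satisfies $\eta\ge1$. Their Conditions 7 and 8 give our Condition 4 by Weyl's inequality.

Theorem 2 is never weaker than (1.2). Indeed, $\delta_0\le\min\{\delta,1+\delta_0-\delta\}$, with strict inequality when $\delta_0<\delta<1$. If $b=O(p^{1-\delta_0})$, which includes diagonal noise covariance, then
$$\rho^*\asymp1\wedge n^{-1/2}p^{\min\{\delta_0,\ \delta-\delta_0/2\}}. \tag{3.1}$$
When $0<\delta_0=\delta$, the gain is still a power of $p$ as long as $b\le p^{1-c}$ for some $c>0$. Thus the polynomial improvement holds for all $0<\delta<1$, apart from the boundary case of equal strengths and nearly dense $\mathcal G$. Some examples with $b=1$ follow.

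| $(\delta_0,\delta)$ | Bound (1.2) | Bound (3.1) |
|---|---|---|
| $(0,\ 0.5)$ | $p^{0.5}n^{-1/2}$ | $n^{-1/2}$ |
| $(0.4,\ 0.5)$ | $p^{0.5}n^{-1/2}$ | $p^{0.3}n^{-1/2}$ |
| $(0.8,\ 1)$ | $p^{0.8}n^{-1/2}$ | $p^{0.6}n^{-1/2}$ |

The sample-size requirement also falls. In the first row, (1.2) needs $n\gg p$ for consistency, whereas (3.1) needs only $n\to\infty$.

For the lower bound we restore the remaining restrictions of Zhao and Chen, so that it applies to their model as well as ours. Fix an integer $k_0\ge1$.

**Condition 5.** The following hold.

- $\sum_hh\psi(h)^{1/2}\le K$ and $\max_i\|e_i^\top A\|^2\le K/p$.
- The factors and the noise are uncorrelated at all lags, and no nonzero linear combination of the factors is white noise.
- For $1\le k\le k_0$, the singular values of $p^{\delta-1}\Sigma_x(k)$ lie in $[K^{-1},K]$.
- The nonzero eigenvalues of $\sum_{k=1}^{k_0}\Sigma_y(k)\Sigma_y(k)^\top$ are distinct.

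When $b/p$ is below a small constant, Conditions 1–5 imply all of their population conditions, because $\eta\le\sqrt{2r}$. The sampling inequality in their Condition 6 then holds throughout their growth regime, by their Lemmas 1 and 2.

**Theorem 3.** *There are positive constants $K_0$, $c_*$ and $c$, depending only on $r$ and $k_0$, with the following property. Let $K\ge K_0$, $n\ge1$, $1\le b\le c_*p$ and $0\le\delta_0\le\delta\le1$. Let $\mathcal G$ consist of $\lfloor p/b\rfloor$ disjoint diagonal $b\times b$ blocks, and let $\mathcal P$ be the class of laws satisfying Conditions 1–5. If $r\ge2$, then*
$$\inf_{\widetilde A}\sup_{\mathcal P}\Pr\big(\|\widetilde A\widetilde A^\top-AA^\top\|\ge c\rho^*\big)\ge\tfrac12,$$
*where the infimum is over all estimators. If $r=1$, the same holds with $\rho^*$ replaced by*
$$\rho^{**}=1\wedge n^{-1/2}\min\big\{p^{\delta_0},\,p^\delta(\alpha+b/p)^{1/2}\big\},\qquad\alpha=\min\big\{p^{-\delta_0},\,p^{-\delta}(1+nb/p)^{1/4}\big\}.$$

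For $r\ge2$, the minimax rate is therefore $\rho^*$, and uniformly consistent estimation is possible if and only if $\rho^*\to0$. If $b=O(p^{1-\delta_0})$, the block structure is unnecessary. The laws constructed for $b=1$ then give the same conclusion for every symmetric $b$-sparse set containing the diagonal.

The two terms of $\rho^*$ have different origins. The variance of a factor may come from rare episodes during which the noise is also large. This limits the lag-zero accuracy to $p^{\delta_0}n^{-1/2}$. At lag one, $\psi$-mixing prevents these episodes from inflating the variance of the sample products. A weaker lagged signal can therefore be the more informative one.

For $r=1$, we have $\rho^{**}\asymp\rho^*$ whenever $nb\gtrsim p^{1+4(\delta-\delta_0)}$. The two rates also agree for all $n$ if $\delta=\delta_0$, if $\delta\ge2\delta_0$, or if $b\gtrsim p^{1-\delta_0}$. The next result shows that some such restriction is necessary.

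**Proposition 4.** *Assume Conditions 1–5 with $r=1$, $n^2b=O(p)$ and $p^\delta/n\to0$. Let $\tilde a$ be a leading left singular vector of the matrix with columns $u_t^{(1)}/(1+\|u_t^{(1)}\|^2)^{1/2}$, $t\le N$. Then*
$$\|\tilde a\tilde a^\top-AA^\top\|=O_p(p^{\delta/2}n^{-1/2}).$$

When $\delta_0<\delta<2\delta_0$, this rate matches $\rho^{**}$ and is $o(\rho^*)$. In that range one factor is strictly easier to estimate than two.

## 4. Discussion

We have determined the minimax rate under the assumptions of Zhao and Chen (2026) for any fixed number $r\ge2$ of factors. Lags zero and one suffice to attain it.

Three limitations remain. For $r=1$, the bounds $\rho^{**}$ and $\rho^*$ differ at some intermediate sample sizes that Proposition 4 does not cover. The noise coordinates in the lower bound are dependent, so Theorem 3 concerns the setting of Zhao and Chen's Theorem 2 and not the independent-coordinate submodel of their corollary. Finally, we have not optimized constants or studied numerical performance, and the sample splitting may be costly in short series.

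## References

Belloni, A., Chernozhukov, V. and Wang, L. (2011). Square-root lasso: pivotal recovery of sparse signals via conic programming. *Biometrika* 98.

Catoni, O. and Giulini, I. (2017). Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.

Chen, R., Yang, D. and Zhang, C.-H. (2022). Factor models for high-dimensional tensor time series. *J. Amer. Statist. Assoc.* 117.

Diakonikolas, I., Kane, D. M. and Pensia, A. (2020). Outlier robust mean estimation with subgaussian rates via stability. *NeurIPS*.

Han, Y., Chen, R., Yang, D. and Zhang, C.-H. (2024). Tensor factor model estimation by iterative projection. *Ann. Statist.* 52.

Lam, C. and Yao, Q. (2012). Factor modeling for high-dimensional time series: inference for the number of factors. *Ann. Statist.* 40.

Lam, C., Yao, Q. and Bathia, N. (2011). Estimation of latent factors for high-dimensional time series. *Biometrika* 98.

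Li, C. and Shkolnik, A. (2024). On minimum trace factor analysis: an old song sung to a new tune. arXiv:2402.02459.

Lyu, Z. and Yuan, M. (2025). Weak factor analysis via temporally weighted PCA. arXiv:2508.15675.

Qiao, X., Wang, Z., Yao, Q. and Zhang, B. (2025). Weight-calibrated estimation for factor models of high-dimensional time series. arXiv:2505.01357.

Saunderson, J., Chandrasekaran, V., Parrilo, P. A. and Willsky, A. S. (2012). Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. *SIAM J. Matrix Anal. Appl.* 33.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Yu, B. (1997). Assouad, Fano, and Le Cam. In *Festschrift for Lucien Le Cam*. Springer.

Zhang, A. R., Cai, T. T. and Wu, Y. (2022). Heteroskedastic PCA: algorithm, optimality, and applications. *Ann. Statist.* 50.

Zhao, D. and Chen, J. (2026). Factor model estimation for high-dimensional time series with heteroskedastic noise. arXiv:2610.00766.

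Zhou, Y. and Chen, Y. (2025). Deflated HeteroPCA: overcoming the curse of ill-conditioning in heteroskedastic PCA. *Ann. Statist.* 53.

# Supplementary Material

## S1. Proofs and Referenced Results

Constants $C$ depend only on $K$ and $R$, except in Section S1.3. The standard results (R1)–(R5) are stated in Section S1.5.

### S1.1 Proof of Theorem 1

*Reduction to independent blocks.* The inequality defining $\psi(h)$ extends from rectangles to the product $\sigma$-field by the monotone class theorem. Hence a past and a future separated by $h$ have a joint density, relative to the product of their laws, that is within $\psi(h)$ of one.

The joint law of the six blocks is thus at most $(1+K)^5$ times the product of their laws. It suffices to prove all $O_p$ statements, and all statements holding with probability tending to one, under this product law.

The three sequences $u^{(i)}$ are then independent. Each is a segment of a stationary process $u_t=(y_t-y_t')/\sqrt{2p}$, where $y'$ is an independent copy of $y$. This process has mean zero and satisfies $E\|u_t\|^4\le C$. Its mixing coefficients $\psi_u\le2\psi+\psi^2$ have sum at most $C$. Put
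$$\Sigma=\Sigma_y(0)/p,\qquad S=\Sigma_y(1)/p,\qquad L=A\Sigma_x(0)A^\top/p,$$
$$s=\|\Sigma\|,\qquad\varepsilon=(s/N)^{1/2}.$$
Then $\Sigma$ and $S$ are the lag-zero and lag-one covariances of $u_t$. Also $\Gamma(\Sigma)=\Gamma(L)$ and $\|S\|\le s\le\operatorname{tr}\Sigma\le C$.

*Sampling bounds.* Let $Z_t$ be a fixed matrix-valued function of $(u_t,u_{t+1})$. For $h\ge2$, the density bound gives
$$|E\langle Z_0-EZ_0,Z_h-EZ_h\rangle|\le\psi_u(h-1)E\|Z_0\|_F^2 .$$
Using Cauchy–Schwarz for $h\le1$, we obtain
$$E\Big\|N^{-1}\sum_{t=1}^NZ_t-EZ_0\Big\|_F^2\le CN^{-1}E\|Z_0\|_F^2. \tag{S1}$$
For nonnegative $f$, the density bound also gives $Ef(u_0,u_1)\le CEf(u_0,u')$, where $u'$ is an independent copy of $u_0$. Consequently, for deterministic matrices $U$ and $V$,
$$E\|\widehat\Sigma_i-\Sigma\|_F^2\le\frac CN,\qquad E\|U^\top(\widehat S_i-S)V\|_F^2\le\frac CN\operatorname{tr}(U^\top\Sigma U)\operatorname{tr}(V^\top\Sigma V). \tag{S2}$$

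*The noise in $H$.* The columns of $H_0=[\hat s^{1/2}L,\ SW]$ lie in $\mathcal M(A)$. Lemma 1 below and (S2) give $\|\widehat L-L\|_F=O_p(N^{-1/2})$. Since $\hat v$ is independent of $\widehat\Sigma_2$, we have $E\hat s\le s$. Since $W$ is independent of $\widehat S_3$, (S2) gives $\|(\widehat S_3-S)W\|_F=O_p(\varepsilon)$. Therefore
$$\|H-H_0\|=O_p(\varepsilon). \tag{S3}$$

*The signal in $H$.* Let $g=\max\{s^{1/2}\sigma_r(L),\sigma_r(S)\}$. The rate in the theorem has order $\varepsilon/g$. The loss is bounded, so by passing to subsequences we may assume that $\varepsilon/g\to0$ and that the same term always attains the maximum. We claim that
$$\Pr\{\sigma_r(H)\ge g/2\}\to1. \tag{S4}$$

Suppose first that $g=s^{1/2}\sigma_r(L)$. Then $s\ge\sigma_r(L)\gg N^{-1/2}$. Moreover,
$$|\hat s-s|\le\|\widehat\Sigma_2-\widehat\Sigma_1\|+\|\widehat\Sigma_1-\Sigma\|=O_p(N^{-1/2}).$$
Thus $\sigma_r(H_0)\ge\hat s^{1/2}\sigma_r(L)=g\{1+o_p(1)\}$, and (S3) gives (S4).

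Suppose next that $g=\sigma_r(S)$. Then $S$ has rank $r$, and $Ns\to\infty$ because $g\le s$. Let $j^*=\max\{0,\lfloor\log_2(1/s)\rfloor\}$, so that $2^{-j^*}\asymp s$. Eventually $j^*\le\log_2N$. Since $x\log_2(1/x)<0.54$ for all $x>0$,
$$j^*\|\widehat\Sigma_1\|\le0.54+O_p(N^{-1/2}\log N).$$
Hence $j^*\le\bar j$ with probability tending to one. Similarly,
$$\bar js\le1+\|\widehat\Sigma_1\|+\lceil\log_2N\rceil\|\widehat\Sigma_1-\Sigma\|=O_p(1).$$
Conditionally on $u^{(1)}$, (S2) bounds the expectation of $\sum_{j\le\bar j}\|U_j^\top(\widehat S_2-S)W_j\|_F^2$ by $C(\bar j+1)s^2/N$. These matrices are $R\times R$, so
$$\max_{j\le\bar j}\|U_j^\top(\widehat S_2-S)W_j\|_*=O_p(\varepsilon).$$
The choice of $\hat j$ and Lemma 3 now give
$$\|SW\|_*\ge\|U_{\hat j}^\top SW\|_*\ge\|U_{j^*}^\top SW_{j^*}\|_*-O_p(\varepsilon)\ge\|S\|_*-O_p(\varepsilon).$$
Because $\sigma_l(SW)\le\sigma_l(S)$ for every $l$, it follows that $\sigma_r(SW)\ge g-O_p(\varepsilon)$. With (S3), this proves (S4).

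*Conclusion.* Write $\widehat A=H\widehat V\widehat D^{-1}$, using the $r$ leading right singular vectors and singular values of $H$. Since $P^\perp H_0=0$,
$$\|\widehat A\widehat A^\top-P\|=\|P^\perp\widehat A\|\le\frac{\|H-H_0\|}{\sigma_r(H)}=O_p(\varepsilon/g). \tag{S5}$$
Aligning principal vectors gives $\min_O\|\widehat AO-A\|\le\sqrt2\,\|P^\perp\widehat A\|$. ∎

The following three lemmas use the notation and the product law introduced above.

**Lemma 1.** *Let $E_0=\Gamma(\widehat\Sigma_1-\Sigma)$. Then $\|\widehat L-L\|_F\le24\sqrt R\,\|E_0\|_F$.*

*Proof.* Put $\mu=\max_i\|e_i^\top A\|$. For a matrix $Z$, let $z_j=A^\top Ze_j$, so that $|(PZ)_{ij}|\le\mu\|z_j\|$. Sparsity and Condition 3 give
$$\|G(PZ)\|_F\le\mu\sqrt b\,\|Z\|_F\le\|Z\|_F/4.$$

For unit vectors $x$ and $x'$, put $m_j^2=\sum_{i:(i,j)\in\mathcal G}x_i^2$. Then
$$|x^\top G(PZ)x'|\le\mu\sqrt b\sum_j|x'_j|\,\|z_j\|\,m_j .$$
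The sum is at most $\sqrt r\|Z\|$, because $m_j\le1$ and $\sum_j\|z_j\|^2\le r\|Z\|^2$. It is also at most $\sqrt b\|Z\|$, because $\|z_j\|\le\|Z\|$ and $\sum_jm_j^2\le b$. Hence $\|G(PZ)\|\le\|Z\|/4$.

Define the unitarily invariant norm
$$\nu(X)=\sup\{\langle X,Z\rangle:\|Z\|\le1,\ \|Z\|_F\le\sqrt r\}.$$
It satisfies $\|X\|_F\le\nu(X)\le\min\{\|X\|_*,\sqrt r\|X\|_F\}$.

If $D$ is supported on $\mathcal G$, then $\langle PD,Z\rangle=\langle D,G(PZ)\rangle$. Thus $\nu(PD)\le\nu(D)/4$, and by transposition $\nu(DP)\le\nu(D)/4$. It follows that
$$|\operatorname{tr}(PD)|\le\nu(D)/4,\qquad\nu(P^\perp DP^\perp)\ge\nu(D)/2.$$

Take $D=G(\widehat L-L)$ and $F=\Gamma(\widehat L-L)$. Since $L=PLP$ is positive semidefinite,
$$\|\widehat L\|_*\ge\operatorname{tr}(P\widehat L)+\|P^\perp\widehat LP^\perp\|_*\ge\|L\|_*+\nu(D)/4-2\sqrt r\|F\|_F.$$
Comparing the objective at $\widehat L$ and at $L$ gives
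$$\|\widehat L\|_*+3\sqrt R\|F\|_F\le\|L\|_*+6\sqrt R\|E_0\|_F.$$
Hence $\|D\|_F/4+\sqrt R\|F\|_F\le6\sqrt R\|E_0\|_F$, which proves the lemma. ∎

**Lemma 2.** *If $q\in(0,1]$ is deterministic and $s\le Cq$, then*
$$\Phi:=\min_{\omega\in[0,1]^N}\Big\{\|\widehat S_1(\omega)-S\|+q^{3/2}N^{-1/2}\sum_t(1-\omega_t)\Big\}=O_p\{(q/N)^{1/2}\}.$$

*Proof.* Put $M_t=u_{t+1}u_t^\top$ and $\tau=q^{3/2}N^{1/2}$. Norm duality and (R1) give
$$\Phi=\max_{\|Z\|_*\le1}\Big\{N^{-1}\sum_t\min(\langle Z,M_t\rangle,\tau)-\langle Z,S\rangle\Big\}. \tag{S6}$$

*A scalar inequality.* Let $\phi(x)=\max\{-1,\min(x,1)\}$ and $f(x)=\phi(x)+840\min(x^2,1)$. The function $f$ is bounded and equals $x+840x^2$ on $[-1,1]$. Therefore $e^{f(x)}\le1+x+Cx^2$ for all real $x$.

Let $X$ be a product of two centered, jointly Gaussian variables with variances $v_1$ and $v_2$, and put $v=EX^2$. Then $v\ge v_1v_2$ and $EX^4\le105v_1^2v_2^2\le105v^2$. By (R2), $\Pr(X^2\ge v/2)\ge1/420$, so
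$$840E\min(X^2,1)\ge\min(v,2).$$
Since $|x-\phi(x)|\le x^2$ and $\phi\ge-1$, we also have $\min(EX,1)-E\phi(X)\le\min(v,2)$. Thus
$$\min(EX,1)\le Ef(X). \tag{S7}$$

*Gaussian smoothing.* Let $\|Z\|_*\le1$, with singular value decomposition $Z=\sum_lz_la_lb_l^\top$. Let $\Pi_Z$ be the law of
$$\xi=\sum_lz_l^{1/2}g_la_l+q^{1/2}\gamma,\qquad\zeta=\sum_lz_l^{1/2}g_lb_l+q^{1/2}\gamma',$$
where the scalars $g_l$ and the vectors $\gamma,\gamma'$ are independent standard Gaussians. Then $\int\xi\zeta^\top d\Pi_Z=Z$ and $\Pi_0=\mathcal N(0,qI_{2p})$. Conditioning on the $g_l$ and using convexity gives $\mathrm{KL}(\Pi_Z\|\Pi_0)\le1/q$.

Put $Q(\xi,\zeta)=(\xi^\top\Sigma\xi)(\zeta^\top\Sigma\zeta)$. A nonnegative quadratic form in a centered Gaussian vector has second moment at most three times its squared mean. Hence
$$\int Q\,d\Pi_Z\le3(s+q\operatorname{tr}\Sigma)^2\le Cq^2.$$

Let $X_t=\xi^\top M_t\zeta/\tau$, $\mathcal F_t=\sigma(u_l:l\le t)$ and $B_t=E(M_t\mid\mathcal F_{t-1})$. For fixed $(\xi,\zeta)$, two applications of the density bound give $E(X_t^2\mid\mathcal F_{t-1})\le CQ/\tau^2$. Thus, for a constant $C_1$,
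$$E\{e^{f(X_t)}\mid\mathcal F_{t-1}\}\le\exp\{\xi^\top B_t\zeta/\tau+C_1Q/\tau^2\}.$$

Let $I_1$ and $I_2$ be the odd and the even indices in $[N]$, and define
$$T_i=\int\exp\Big[\sum_{t\in I_i}\{f(X_t)-\xi^\top B_t\zeta/\tau-C_1Q/\tau^2\}\Big]d\Pi_0 .$$
Terms with index at most $t-2$ are $\mathcal F_{t-1}$-measurable. Successive conditioning and Fubini's theorem therefore give $ET_i\le1$, so $\log^+T_i=O_p(1)$.

For fixed data, $X_t$ is a product of two centered, jointly Gaussian variables under $\Pi_Z$. Its mean is $\langle Z,M_t\rangle/\tau$. By (S7) and (R3), simultaneously for all $\|Z\|_*\le1$,
$$\sum_t\min(\langle Z,M_t\rangle,\tau)\le\sum_t\langle Z,B_t\rangle+\frac{CNq^2}\tau+\tau\Big(\frac2q+\log T_1+\log T_2\Big).$$
Both $q^2/\tau$ and $\tau/(Nq)$ equal $(q/N)^{1/2}$. By (S6),
$$\Phi\le\Big\|N^{-1}\sum_t(B_t-S)\Big\|_F+O_p\{(q/N)^{1/2}\}. \tag{S8}$$

*The conditional means.* If $\|Z\|_F\le1$, then $E\langle Z,M_t\rangle^2\le C\operatorname{tr}(Z^\top\Sigma Z\Sigma)\le Cs^2$. The density bound therefore gives, almost surely,
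$$\|E(M_t\mid\mathcal F_{t-h})-S\|_F\le C\psi_u(h)s,\qquad h\ge1.$$
Conditioning on $\mathcal F_{t-1}$ yields $|E\langle B_t-S,B_{t+h}-S\rangle|\le C\psi_u(h+1)s^2$ for $h\ge0$. The first term in (S8) is thus $O_p(sN^{-1/2})$, which is $O_p\{(q/N)^{1/2}\}$. ∎

**Lemma 3.** *Suppose that $S$ has rank $r$, and let $j\ge0$ be deterministic with $q=2^{-j}\asymp s$. Then $\|U_j^\top SW_j\|_*\ge\|S\|_*-O_p(\varepsilon)$.*

*Proof.* Let $S=\bar U\Lambda\bar W^\top$ be a compact singular value decomposition. Put $Y=\widehat S_1(\widehat\omega_j)$ and $k=q\sum_t(1-\widehat\omega_{jt})$. Comparing $\widehat\omega_j$ with the minimizer in Lemma 2 gives
$$\|Y\|_{(R+1)}+(q/N)^{1/2}k\le\|S\|_*+(R+1)\Phi=\|S\|_*+O_p(\varepsilon). \tag{S9}$$
By Cauchy–Schwarz,
$$\|\bar U^\top Y\bar W-\Lambda\|_*\le\|\bar U^\top(\widehat S_1-S)\bar W\|_*+\Big(\frac k{qN}\Big)^{1/2}\Big(\frac1N\sum_t\|\bar U^\top u_{t+1}\|^2\|\bar W^\top u_t\|^2\Big)^{1/2}.$$
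The last average has expectation at most $Cs^2$. With (S2), this gives
$$\|\bar U^\top Y\bar W-\Lambda\|_*\le(1+k^{1/2})O_p(\varepsilon). \tag{S10}$$

Now $\|Y\|_{(R+1)}\ge\|Y\|_{(r)}\ge\operatorname{tr}(\bar U^\top Y\bar W)$. So (S9) and (S10) imply $k\le(1+k^{1/2})O_p(1)$, and hence $k=O_p(1)$. The same inequalities then give
$$\|Y\|_{(r)}=\|S\|_*+O_p(\varepsilon),\qquad\sigma_{r+1}(Y)=O_p(\varepsilon).$$

Let $\widetilde U\widetilde\Lambda\widetilde W^\top$ be the rank-$r$ truncation of $Y$. Put $F_1=\widetilde U^\top\bar U$, $F_2=\widetilde W^\top\bar W$ and $D_i=I_r-F_iF_i^\top$, so that $0\preceq D_i\preceq I_r$. We have shown that
$$F_1^\top\widetilde\Lambda F_2=\Lambda+O_p(\varepsilon),\qquad\operatorname{tr}\widetilde\Lambda=\operatorname{tr}\Lambda+O_p(\varepsilon).$$
Expanding $\|\widetilde\Lambda^{1/2}(F_1-F_2)\|_F^2\ge0$ gives
$$\operatorname{tr}\{\widetilde\Lambda(D_1+D_2)\}\le2\operatorname{tr}\widetilde\Lambda-2\operatorname{tr}(F_1^\top\widetilde\Lambda F_2)=O_p(\varepsilon).$$
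Also $2|\operatorname{tr}(D_1\widetilde\Lambda D_2)|\le\operatorname{tr}\{\widetilde\Lambda(D_1+D_2)\}$, because $D_i^2\preceq D_i$. Therefore
$$\|U_j^\top SW_j\|_*\ge\operatorname{tr}(F_1\Lambda F_2^\top)=\operatorname{tr}\{(I-D_1)\widetilde\Lambda(I-D_2)\}+O_p(\varepsilon)=\|S\|_*+O_p(\varepsilon).\qquad∎$$

### S1.2 Proof of Theorem 2

Since $0\preceq\Sigma_\epsilon\preceq\Sigma_y(0)$, each entry of $\Sigma_\epsilon$ is at most $K^{1/2}$ in absolute value. Hence $\|\Sigma_\epsilon\|\le K^{1/2}b$ and $\|\Sigma_y(0)\|\le C(p^{1-\delta_0}+b)$. The losses are bounded, so Theorem 1 and Condition 4 give the rate $\rho^*$.

For the rank, Condition 4 and $E\hat s\le s$ give $\|H_0\|=O_p(g)$. Since $\rho^*\to0$, we have $\varepsilon/g=O(\rho^*)$. By (S3) and (S4),
$$\sigma_1(H)/\sigma_r(H)=O_p(1),\qquad\sigma_{r+1}(H)/\sigma_1(H)=O_p(\rho^*).$$
The conclusion follows from $t_n\to0$ and $\rho^*/t_n\to0$. ∎

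### S1.3 Proof of Theorem 3

Notation in this proof is local, and constants depend only on $r$ and $k_0$. Put
$$d=\lfloor p/b\rfloor,\qquad\lambda_0=p^{1-\delta_0}/b,\qquad\lambda_1=p^{1-\delta}/b,\qquad\pi=\{\lambda_0/(4d)\}^2,\qquad m=k_0+1.$$
Then $\lambda_1\le\lambda_0\le2d$ and $\pi\le1/4$.

We construct $d$-dimensional series $w_t$ with strengths of orders $\lambda_0$ and $\lambda_1$, and with noise covariance proportional to the identity. The series $y_t$ repeats each coordinate of $w_t$ $b$ times, and any remaining coordinates are zero. This multiplies the factor covariances by $b$, preserves distances between loading spaces, and gives a noise covariance supported on $\mathcal G$. Below, $A$ denotes the $d\times r$ loading matrix.

*Step 1: the loading spaces.* Take $r+1$ disjoint groups of $d'=\lfloor d/(r+1)\rfloor$ coordinates. For small $c_*$ we have $d'\ge32$. Let $a_0,a_2,\dots,a_r$ be the normalized indicators of the first $r$ groups.

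By (R4), there is a set $\mathcal V$ of at least $2^{d'/8}$ unit vectors, with entries $\pm d'^{-1/2}$ on the last group and zero elsewhere, such that $v^\top v'\le3/4$ for $v\ne v'$. For $0<\theta\le1$ and $v\in\mathcal V$, let
$$a_1=(a_0+\theta v)/(1+\theta^2)^{1/2},\qquad A=[a_1,\dots,a_r].$$
A prime on a quantity depending on $v$ indicates its value at another $v'\in\mathcal V$. We have $0\le a_1^\top a_1'\le1-\theta^2/8$. Hence
$$\|AA^\top-A'A'^\top\|\ge\theta/\sqrt8,\qquad\|a_1-a_1'\|\le2\theta. \tag{S11}$$

*Step 2: a mixing process with prescribed autocovariances.* Let $Q$ be the law of $z=(J,w)$, where $J$ is Bernoulli with mean $\pi$ and $w\mid J\sim\mathcal N(0,V_J)$. Define $\varphi(z)\in\mathbb R^r$ by
$$\varphi_l(z)=(1-J)\sin(\beta_l^\top w).$$
The matrices $V_0,V_1$ and the vectors $\beta_l$ depend on $v$ and are chosen below. Let $B_1,\dots,B_m$ be $r\times r$ matrices that do not depend on $v$ and satisfy $\|B_k\|\le1/(2r)$.

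Let $\chi_t$, $t\in\mathbb Z$, be independent and uniform on $\{0,\dots,m\}$. Pair the times $t$ and $t+k$ when $\chi_t=k\ge1$ and $\chi_{t+1}=\dots=\chi_{t+m}=0$. Different pairs span disjoint intervals.

Given $\chi$, draw the pairs and the unpaired states independently. An unpaired state has law $Q$. A pair has density
$$1+\varphi(z_{t+k})^\top B_k\varphi(z_t)\in[1/2,3/2]$$
with respect to $Q\otimes Q$.

The process is strictly stationary. Since $E_Q\varphi=0$, every $z_t$ has law $Q$ given $\chi$. Write $F=E_Q(w\varphi^\top)$ and $\varpi=(m+1)^{-m-1}$. Then
$$\Sigma_w(0)=(1-\pi)V_0+\pi V_1,\qquad\Sigma_w(k)=\varpi FB_kF^\top\quad(1\le k\le m), \tag{S12}$$
and $\Sigma_w(k)=0$ for $k>m$. Gaussian integration by parts gives
$$Fe_l=(1-\pi)\exp(-\beta_l^\top V_0\beta_l/2)\,V_0\beta_l. \tag{S13}$$

To check mixing, take $E_1\in\sigma(z_t:t\le0)$ and $E_2\in\sigma(z_t:t\ge h)$ with $h\ge1$. Put $f_i=\Pr(E_i\mid\chi)$. Then $f_1$ depends only on $(\chi_t)_{t\le m}$, and $f_2$ only on $(\chi_t)_{t\ge h}$.

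If $h>m$, no pair joins the two sets of times, and $f_1,f_2$ are independent. Thus $\psi(h)=0$. For $h\le m$, at most one pair joins them, so $\Pr(E_1\cap E_2\mid\chi)\le2f_1f_2$. Given $\chi_1,\dots,\chi_m$, the variables $f_1$ and $f_2$ are independent, and each value of this vector has probability $(m+1)^{-m}$. Hence $E(f_1f_2)\le(m+1)^mEf_1Ef_2$, and $\psi(h)\le2(m+1)^m$.

To bound divergences, write the pair densities under $v$ and $v'$ as $1+g$ and $1+g'$. Both $\varphi$ and $\varphi'$ are odd in $w$, so $g$ and $g'$ have mean zero under $Q\otimes Q$. The inequality $\log x\le x-1$ gives
$$E_{Q\otimes Q}\Big\{(1+g)\log\frac{1+g}{1+g'}\Big\}\le2E_{Q\otimes Q}(g-g')^2\le C\|B_k\|^2E_Q\|\varphi-\varphi'\|^2.$$
Revealing $\chi$ and the labels $J_t$ can only increase divergence. The laws $\mathbb P_v$ of $(w_1,\dots,w_n)$ therefore satisfy
$$\mathrm{KL}(\mathbb P_v\|\mathbb P_{v'})\le n\,\mathrm{KL}(Q\|Q')+Cn\max_k\|B_k\|^2\sum_l(\beta_l-\beta_l')^\top V_0(\beta_l-\beta_l'). \tag{S14}$$
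Here $\mathrm{KL}(Q\|Q')$ is the average of the two Gaussian divergences, with weights $1-\pi$ and $\pi$. We evaluate these using, for unit vectors $a,a'$ and $\ell>-1$,
$$\mathrm{KL}\{\mathcal N(0,I+\ell aa^\top)\,\|\,\mathcal N(0,I+\ell a'a'^\top)\}=\frac{\ell^2\{1-(a^\top a')^2\}}{2(1+\ell)}\le\frac{\ell^2\|a-a'\|^2}{2(1+\ell)}. \tag{S15}$$

Each of the next two steps specifies a number $\iota$ and takes
$$\theta^2=c_1\min\Big\{1,\ \frac d{n(\iota+\lambda_0^2/d)}\Big\}. \tag{S16}$$
The constants $c_1\le1/8$ and $\gamma>0$ are sufficiently small.

*Step 3: the main design.* Choose $\ell_1,\dots,\ell_r$ and $\iota$ as follows.

- If $r\ge2$, let $\iota=\ell_1=\lambda_1^2/(1+\lambda_0)$ and $\ell_2=\dots=\ell_r=\lambda_0$.
- If $r=1$, let $\ell_1=\lambda_1$ and $\iota=\lambda_1^2/(1+\lambda_1)$.

In both cases $\ell_1\le\lambda_0$ and $\ell_1^2/(1+\ell_1)\le\iota$. Put $\Lambda=\operatorname{diag}(1+\ell_1,\dots,1+\ell_r)$.

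Define $T$ by $Te_l=l\,e_{l+1}$, with $e_{r+1}=e_1$. Its singular values are $1,\dots,r$, and $T_{11}=0$ when $r\ge2$. Set
$$V_0=I+\sum_l\ell_la_la_l^\top,\qquad V_1=\pi^{-1/2}(I+d\,a_1a_1^\top),\qquad\beta_l=(1+\ell_l)^{-1/2}a_l,$$
$$B_k=\gamma\lambda_1\Lambda^{-1/2}T\Lambda^{-1/2}\quad(k\le k_0),\qquad B_m=\frac{\gamma\lambda_1}{1+\lambda_0}\Lambda^{-1}.$$

If $r\ge2$ and $T_{ll'}\ne0$, then $(1+\ell_l)(1+\ell_{l'})\ge1+\lambda_0+\lambda_1^2$. It follows that
$$\|B_k\|^2\le C\gamma^2\min(1,\iota).$$
This bound is immediate for $k=m$ and for $r=1$. In particular, $\|B_k\|\le1/(2r)$ for small $\gamma$.

By (S12) and (S13),
$$\Sigma_w(0)=AC_0A^\top+(1-\pi+\pi^{1/2})I,\qquad\Sigma_w(k)=AC_kA^\top\quad(1\le k\le m). \tag{S17}$$
Writing $c_2=\gamma\varpi(1-\pi)^2/e$, the matrices here are
$$C_0=(1-\pi)(\Lambda-I)+\frac{\lambda_0}4e_1e_1^\top,\qquad C_k=c_2\lambda_1T\quad(1\le k\le k_0),\qquad C_m=\frac{c_2\lambda_1}{1+\lambda_0}I.$$
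The eigenvalues of $C_0$ lie in $[\lambda_0/4,2\lambda_0]$.

The vectors $a_2,\dots,a_r$ are common to all hypotheses and orthogonal to $a_1$ and $a_1'$. By (S11) and (S15),
$$\mathrm{KL}(Q\|Q')\le C\theta^2(\iota+\pi d),$$
and the sum over $l$ in (S14) is at most $4\theta^2$. Since $\pi d=\lambda_0^2/(16d)$, (S14) and (S16) give
$$\mathrm{KL}(\mathbb P_v\|\mathbb P_{v'})\le Cc_1d. \tag{S18}$$

*Step 4: a second design for one factor.* Let $r=1$, $\mu=\lambda_0/4$ and $\bar\lambda=\min\{\mu,\lambda_1(n/d)^{1/4}\}$. If $\bar\lambda\le\max(1,\lambda_1)$, we use Step 3. Otherwise $n>d$, and we set
$$\iota=\lambda_1^2/\bar\lambda,\qquad\bar\theta=\theta(1+\bar\lambda/\mu)\le2\theta,\qquad\kappa=\bar\lambda\theta\bar\theta.$$
By (S16),
$$\kappa\le2c_1(d/n)(\bar\lambda/\lambda_1)^2\le2c_1(d/n)^{1/2}\le1/4.$$
Define
$$V_0=I+\frac{\bar\lambda a_0a_0^\top-\kappa vv^\top}{1-\pi},\qquad V_1=\pi^{-1/2}\{I+d(a_0+\bar\theta v)(a_0+\bar\theta v)^\top\}.$$
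The eigenvalues of $V_0$ along $a_0$ and $v$ are $\Lambda=1+\bar\lambda/(1-\pi)\asymp\bar\lambda$ and $\bar\kappa=1-\kappa/(1-\pi)\in[2/3,1]$. Take
$$\beta_1=\Lambda^{-1/2}a_0+\Lambda^{1/2}\theta v/\bar\kappa,\qquad B_k=\gamma\lambda_1/\Lambda\le\gamma\quad(1\le k\le m).$$
Then $V_0\beta_1=\Lambda^{1/2}(a_0+\theta v)$. Also $\beta_1^\top V_0\beta_1=1+\Lambda\theta^2/\bar\kappa\le C$, because $\bar\lambda\theta^2\le\kappa$.

We have the identities $\mu\bar\theta=(\mu+\bar\lambda)\theta$ and $\mu\bar\theta^2-\kappa=(\mu+\bar\lambda)\theta^2$. With (S12) and (S13), they show that (S17) holds with
$$C_0=(\mu+\bar\lambda)(1+\theta^2)\in[\lambda_0/4,\lambda_0],\qquad C_k\asymp\gamma\lambda_1\quad(1\le k\le m).$$

By (S15), $\mathrm{KL}(Q\|Q')\le C(\kappa^2+\pi d\theta^2)$. Since $\beta_1-\beta_1'$ is orthogonal to $a_0$, the second term of (S14) is at most $Cn(\lambda_1/\Lambda)^2\Lambda\theta^2\le Cn\iota\theta^2$. Finally, $n\kappa^2\le4c_1^2d$. Thus (S18) holds for this design too.

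*Step 5: membership in $\mathcal P$.* In both designs, $C_0\succeq(\lambda_0/4)I$ and $\|C_k\|\le C\gamma\lambda_0$ for $1\le k\le m$. Set $C_{-k}=C_k^\top$, and $C_k=0$ for $|k|>m$. For small $\gamma$, this sequence has a positive definite spectral density. It is therefore the autocovariance sequence of a centered stationary Gaussian process $x_t^\circ$.

Form $w_t^\circ$ by adding to $Ax_t^\circ$ independent Gaussian white noise with covariance $(1-\pi+\pi^{1/2})I$. By (S17), the map $w^\circ_{ti}\mapsto w_{ti}$ extends to a linear isometry $\mathcal I$ between the closed linear spans of the two processes.

Write $x_t^\circ=\bar x_t+\tilde x_t$, where $\bar x_t$ is the projection on the closed span of $w^\circ$. On the product probability space, define
$$x_t=\mathcal I\bar x_t+\tilde x_t,\qquad\epsilon_t=w_t-Ax_t.$$
The pair $(x,w)$ has the same first and second moments as $(x^\circ,w^\circ)$. Hence $\epsilon_t$ is white noise with scalar covariance, it is uncorrelated with $x$ at all lags, and $\Sigma_x(k)=C_k$.

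The strength requirements follow from the formulas for $C_k$. The eigenvalues in Condition 5 are distinct because the singular values of $T$ are distinct. Since $C_m$ is a positive multiple of the identity, no nonzero combination of the factors is white noise.

Mixing was checked in Step 2. In both designs $(V_0)_{ii}\le C$ and $\pi(V_1)_{ii}^2\le C$, so $Ew_{ti}^4\le C$. After repetition of coordinates, the squared row norms of the loading matrix are at most $C/p$. This gives Condition 3 when $b\le c_*p$. All the constructed laws therefore belong to $\mathcal P$ for $K\ge K_0$.

*Step 6: conclusion.* For small $c_1$, (S11), (S18) and (R5) show that every estimator has error at least $\theta/(2\sqrt8)$, with probability at least $1/2$, under some $\mathbb P_v$. By (S16),
$$\theta^2\asymp1\wedge n^{-1}\min\{d^2/\lambda_0^2,\ d/\iota\},\qquad d^2/\lambda_0^2\asymp p^{2\delta_0}.$$
For $r\ge2$,
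$$d/\iota=d(1+\lambda_0)/\lambda_1^2\asymp p^{2\delta}(p^{-\delta_0}+b/p),$$
so $\theta\asymp\rho^*$. For $r=1$,
$$d/\iota\asymp d\max(1,\lambda_1,\bar\lambda)/\lambda_1^2\asymp p^{2\delta}(\alpha+b/p),$$
so $\theta\asymp\rho^{**}$. ∎

### S1.4 Proof of Proposition 4

Work under the product law of Section S1.1. Let $\tilde u_t=u_t/(1+\|u_t\|^2)^{1/2}$, $X=[\tilde u_1,\dots,\tilde u_N]$ and $v=E(A^\top\tilde u_t)^2$. Condition 5, the density bound and Cauchy–Schwarz give
$$p^{-\delta}/K\le|A^\top SA|\le\psi_u(1)(E|A^\top u_t|)^2\le Cv\,E(1+\|u_t\|^2).$$
Hence $v\ge p^{-\delta}/C$ and $Nv\to\infty$. Since $(A^\top\tilde u_t)^2\le1$, (S1) bounds the variance of its sample mean by $Cv/N$. Thus $\|X\|^2\ge Nv/2$ with probability tending to one.

The matrix $\Xi=E(P^\perp\tilde u_t\tilde u_t^\top P^\perp)$ has trace at most one and satisfies $\Xi\preceq P^\perp\Sigma P^\perp$. So $\|\Xi\|\le Cb/p$. For $t\ne t'$, the density bound gives
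$$E(\tilde u_t^\top P^\perp\tilde u_{t'})^2\le C\operatorname{tr}(\Xi^2)\le Cb/p.$$
The diagonal entries of $X^\top P^\perp X$ are at most one. Bounding its off-diagonal part in Frobenius norm gives
$$\|P^\perp X\|^2\le1+O_p\{N(b/p)^{1/2}\}=O_p(1).$$
As in (S5), $\|P^\perp\tilde a\|\le\|P^\perp X\|/\|X\|=O_p(p^{\delta/2}n^{-1/2})$. ∎

### S1.5 Referenced Theorems and Lemmas

**(R1) Minimax theorem.** If $f$ is affine in each argument on a product of nonempty compact convex subsets of Euclidean spaces, then $\min_x\max_yf(x,y)=\max_y\min_xf(x,y)$.

**(R2) Paley–Zygmund inequality.** If $Y\ge0$ and $0<EY^2<\infty$, then $\Pr(Y\ge EY/2)\ge(EY)^2/(4EY^2)$.

**(R3) Donsker–Varadhan inequality.** For probability measures $\Pi,\Pi_0$ and a $\Pi$-integrable function $f$,
$$\int f\,d\Pi\le\mathrm{KL}(\Pi\|\Pi_0)+\log\int e^f\,d\Pi_0.$$

**(R4) Varshamov–Gilbert bound** (Tsybakov, 2009, Lemma 2.9). For $k\ge8$, the set $\{0,1\}^k$ contains at least $2^{k/8}$ points with pairwise Hamming distances at least $k/8$.

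**(R5) Fano's inequality** (see Yu, 1997). Suppose that $M\ge2$ laws have pairwise Kullback–Leibler divergences at most $D$, and that their parameters are pairwise at distance at least $2\rho$. Then every estimator has error at least $\rho$, under one of these laws, with probability at least $1-(D+\log2)/\log M$.
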